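\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of consistent prediction\\ in locally stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dette and Wu on prediction in locally stationary time series with a smooth trend, including the underlying bound for the banded covariance estimator. It consists of a maximal inequality applied directly to the residuals and a perturbation bound in a weighted Euclidean norm. With four moments we obtain all of their assertions, under fewer conditions and with a better rate for the intercept. With fewer moments we obtain their limit theorem for the prediction error, show that the stated rates can fail, and prove corrected rates.
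\end{abstract}

\section{Introduction}\label{sec1}

The best linear forecast of a time series is determined by its mean and its covariance matrix, and it is natural to replace both by estimates. For stationary processes this approach is well understood when the sample auto-covariance matrix is banded or tapered [see \cite{WP09} and \cite{MP15}]. For processes whose structure changes slowly in time, much of the literature works with autoregressive approximations instead [see, for example, \cite{RS18}, \cite{KPF19} or \cite{DZ23}].

\cite{DW20} extended the covariance matrix approach to the model
\begin{equation}\label{model}
X_{i,n}=\mu(i/n)+\epsilon_{i,n},\qquad i=1,\ldots,n,
\end{equation}
with an unknown smooth trend $\mu$ and locally stationary errors. Their main result (Theorem 4.1; we always refer to the arXiv version of January 2020) gives rates for the estimated prediction coefficients and, for autoregressive errors, the limit law of the prediction error. It is based on an operator norm bound for a banded covariance estimator (their Theorem 3.2). To obtain this bound they compare the estimator with an infeasible one computed from the true errors, using two results adapted or quoted from \cite{DWZ19}. They then introduce a banded version of the population equations, apply the decay theorem of \cite{DMS84} to the inverses of a deterministic and a random band matrix, and treat the autoregressive case by an entrywise analysis of a further auxiliary covariance matrix. We know of no other proof. Related work concerns the decay of prediction coefficients [see \cite{DZ23} and \cite{DQW26}] and the estimation of time-varying dependence in the presence of a trend [see \cite{CLZ20} and \cite{MT26}].

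This paper gives a proof of both theorems that needs none of these auxiliary objects. It rests on three observations.
\begin{itemize}
\item[(1)] Detrending is a linear filter with summable coefficients, so the \emph{residuals themselves} have summable physical dependence measures. A standard maximal inequality applies directly to their products, and the error of the trend estimate matters only in the bias.
\item[(2)] The covariance matrix stays bounded from below in a Euclidean norm whose weights grow linearly into the past. The usual perturbation argument, carried out once in this norm, controls the coefficients, the intercept and the forecast.
\item[(3)] The autoregressive case then follows because an orthogonal projection does not increase norms.
\end{itemize}
The tools are classical. The dependence measure and the martingale proof of the maximal inequality are due to \cite{Wu05,Wu07}. Conjugation of a matrix by a slowly varying weight is the device of \cite{CT73} [see also \cite{J90}], and weighted norms for finite prediction equations go back to \cite{B63}. Our contribution is the way in which they are combined here. Beyond elementary facts, the proof uses only the martingale inequalities of Doob and Burkholder.

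Section \ref{sec2} lists the assumptions, and Sections \ref{sec3} and \ref{sec4} contain the two theorems. \cite{DW20} assume $q\ge2$ moments, but their rates need a correction if $q<4$. This is shown in Section \ref{sec5}, which is not used in the main argument. Proofs are collected in Section \ref{sec6}.

\section{Locally stationary processes}\label{sec2}

We write $X_i$ and $\epsilon_i$ for $X_{i,n}$ and $\epsilon_{i,n}$, and $\|Y\|_\nu=(\E|Y|^\nu)^{1/\nu}$. As in \cite{ZW09}, the errors are centered and of the form
\[
\epsilon_i=G(i/n,\FF_i),\qquad \FF_i=(\ldots,\varepsilon_{i-1},\varepsilon_i),
\]
with independent identically distributed innovations $(\varepsilon_j)_{j\in\Z}$. If $Y$ is a function of the innovations, $Y^{(j)}$ denotes the same function with $\varepsilon_j$ replaced by an independent copy. Put
\[
\sigma_{i,j}=\E(\epsilon_i\epsilon_j),\qquad \gamma_k(t)=\E\big(G(t,\FF_0)G(t,\FF_k)\big).
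\]
The following conditions are those of \cite{DW20}.
\begin{description}
\item[\rm(M1)] $\mu$ is twice differentiable on $[0,1]$ and $\mu''$ is Lipschitz continuous.
\item[\rm(L1)] $\sup_{t\in[0,1]}\|G(t,\FF_0)\|_q<\infty$ for some $q\ge2$.
\item[\rm(L2)] The derivative $\dot G=\partial G/\partial t$ exists, and $\|\dot G(t,\FF_0)-\dot G(s,\FF_0)\|_2\le M|t-s|$ for a constant $M$ and all $s,t\in[0,1]$.
\item[\rm(L3)] $\sup_{t\in[0,1]}\|G(t,\FF_i)-G(t,\FF_i)^{(0)}\|_q=O(\chi^i)$ for some $\chi\in(0,1)$.
\item[\rm(A1)] Each $\gamma_k$ has a derivative which is Lipschitz continuous with constant $D_k$.
\end{description}

\begin{example}\label{ex}
We call the errors a locally stationary AR($p$) process if the innovations are centered and square integrable and
\begin{equation}\label{AR}
G(t,\FF_i)=\sum_{s=1}^p\phi_s(t)G(t,\FF_{i-s})+\sigma(t)\varepsilon_i
\end{equation}
with bounded functions $\phi_1,\ldots,\phi_p$. This covers Example 2.1 of \cite{DW20}.
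\end{example}

\section{Covariance matrix estimation}\label{sec3}

Suppose that $X_1,\ldots,X_m$ are observed, where $cn\le m\le n$ for a fixed $c>0$, and let $\Sigma_{n,m}=(\sigma_{i,j})_{1\le i,j\le m}$. The estimator of this matrix depends on a kernel $K$, two bandwidths $\tau_n,b_n$ and a banding parameter $l_n\in\N$.
\begin{description}
\item[\rm(K)] $K$ is a continuously differentiable symmetric density with support in $[-1,1]$.
\item[\rm(B)] $\tau_n\to0$, $b_n\to0$, $n\tau_n\to\infty$ and $nb_n\to\infty$.
\end{description}
For a sequence $Y$ and $t\in[0,m/n]$, let $L_hY(t)$ be the local linear fit with bandwidth $h$, that is, the component $\beta_0$ of the minimizer of
\[
\sum_{i=1}^m\big(Y_i-\beta_0-\beta_1(i/n-t)\big)^2K\Big(\frac{i/n-t}{h}\Big).
\]
The trend is estimated by $\hat\mu=L_{\tau_n}X$. The residuals are $\hat\epsilon_i=X_i-\hat\mu(i/n)$ for $1\le i\le m$, and $\hat\epsilon_i=0$ for all other $i$. Define
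\[
Y^{k,u}_i=\hat\epsilon_{i-u}\hat\epsilon_{i-u+k},\qquad
\hat\gamma_k=\tfrac12\big(L_{b_n}Y^{k,\lfloor k/2\rfloor}+L_{b_n}Y^{k,\lceil k/2\rceil}\big)
\]
and
\begin{equation}\label{sigmahat}
\hat\sigma_{i,j}=\hat\gamma_{|i-j|}\Big(\frac{i+(j\wedge m)}{2n}\Big)\mathbf 1(|i-j|\le l_n),\qquad 1\le i\le m,\quad 1\le j\le m+1.
\end{equation}
Then $\hat\Sigma_{n,m}=(\hat\sigma_{i,j})_{1\le i,j\le m}$ is the estimator of \cite{DW20}, and the column $j=m+1$ is the vector which they use for prediction. Let
\[
d_n=\tau_n^2+(n\tau_n)^{-1/2},\qquad v_n=(nb_n)^{2/(q\wedge4)-1}
\]
and
\begin{equation}\label{Rn}
R_n=l_n\big(b_n^{-2/q}v_n+d_n\big)+\frac{l_n^2}{n}+\chi^{l_n}+b_n^2\sum_{k=0}^{l_n}D_k .
\end{equation}
Their rate $r_n$ is the expression \eqref{Rn} with $(nb_n)^{-1/2}$ in place of $v_n$. In particular,
\[
R_n=r_n\qquad\text{if }q\ge4 .
\]
We denote the Euclidean norm by $|\cdot|$ and the corresponding operator norm by $\rho$.

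\begin{theorem}\label{thmcov}
If (M1), (L1)--(L3), (A1), (K) and (B) hold, then
\[
\|\rho(\hat\Sigma_{n,m}-\Sigma_{n,m})\|_{q/2}=O(R_n).
\]
\end{theorem}

\begin{remark}
Theorem 3.2 of \cite{DW20} asserts the bound $O(r_n)$ for $m=n$ under the conditions
\begin{equation}\label{DWcond}
n\tau_n^3\to\infty,\qquad n\tau_n^6\to0,\qquad l_nb_n^2\to0,\qquad r_n-\chi^{l_n}\to0,
\end{equation}
which imply (B). For $q\ge4$ it is therefore contained in Theorem \ref{thmcov}. For every $q<4$ it is false, by Proposition \ref{counter}. The exponent $2/q-1$ in this range also appears in the stationary theory of \cite{WP09}.
\end{remark}

\section{Prediction}\label{sec4}

Now let $cn\le m<n$, and assume the following.
\begin{description}
\item[\rm(E1)] $\eta=\liminf_{n\to\infty}\lambda_{\min}(\Sigma_{n,n})>0$, where $\lambda_{\min}$ is the smallest eigenvalue.
\end{description}
Since $\lambda_{\min}(\Sigma_{n,m})\ge\lambda_{\min}(\Sigma_{n,n})$, this is equivalent to condition (E1) of \cite{DW20}. Let $\mathbf X$, $\bs\mu$, $\hat{\bs\mu}$, $\bs\gamma$ and $\hat{\bs\gamma}$ be the vectors in $\R^m$ whose $s$th entries are $X_s$, $\mu(s/n)$, $\hat\mu(s/n)$, $\sigma_{s,m+1}$ and $\hat\sigma_{s,m+1}$. The best linear predictor of $X_{m+1}$ and its estimate are
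\begin{align*}
X^{\rm Pred}_{m+1}&=a_0+\ba^\top\mathbf X,& \ba&=\Sigma_{n,m}^{-1}\bs\gamma,& a_0&=\mu(\tfrac{m+1}{n})-\ba^\top\bs\mu,\\
\hat X^{\rm Pred}_{m+1}&=\hat a_0+\hat\ba^\top\mathbf X,& \hat\ba&=\hat\Sigma_{n,m}^{-1}\hat{\bs\gamma},& \hat a_0&=\hat\mu(\tfrac mn)-\hat\ba^\top\hat{\bs\mu}.
\end{align*}
In the notation of \cite{DW20}, $\ba$ is $\ba_m^*$ and $a_0$ is $a_{m+1,n}$.

\begin{theorem}\label{thmpred}
Suppose that the conditions of Theorem \ref{thmcov} and (E1) hold and that $R_n\to0$.

(a) With probability tending to one $\hat\Sigma_{n,m}$ is invertible, and
\[
|\hat\ba-\ba|=\OP(R_n),\qquad \hat a_0-a_0=\OP(l_n^{1/2}R_n),\qquad
\hat X^{\rm Pred}_{m+1}-X^{\rm Pred}_{m+1}=\OP(l_n^{1/2}R_n).
\]

(b) If the errors are a locally stationary AR($p$) process and $l_n^{1/2}R_n\to0$, then
\[
\frac{X_{m+1}-\hat X^{\rm Pred}_{m+1}}{\sigma(\frac{m+1}{n})}
\]
converges in distribution to $\varepsilon_1$.
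\end{theorem}

\begin{remark}\label{compare}
Theorem 4.1 of \cite{DW20} assumes \eqref{DWcond} and $\liminf l_n/\log n>0$, so that $r_n\to0$.
\begin{itemize}
\item[(a)] Its first part asserts that $|\hat\ba-\ba|=\OP(r_n)$ and $\hat a_0-a_0=\OP(r_n^\circ)$, where
\[
r_n^\circ=(l_n\log n)^{1/2}r_n+\sqrt n\,\chi^{l_n}.
\]
For $q\ge4$ Theorem \ref{thmpred}(a) gives this, and removes the logarithm and the second term from $r_n^\circ$. For $q<4$ see Section \ref{sec5}.
\item[(b)] Its second part asserts the limit law under $r_n^\circ\to0$, the condition (P1) that $n^{1/q}r_n\to0$, and two conditions (P2), (P3) on $\dot G$. Theorem \ref{thmpred}(b) gives this for \emph{every} $q\ge2$. Indeed, $l_n^{1/2}R_n\le r_n^\circ$ if $q\ge4$, while for $q<4$
\[
l_n^{1/2}R_n\le l_n^{1/2}r_n+l_n^{3/2}\,\frac{n^{2/q}}{nb_n}\le r_n^\circ+(n^{1/q}r_n)^2 .
\]
Thus (P2) and (P3) can always be dropped, and so can (P1) if $q\ge4$.
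\end{itemize}
\end{remark}

\section{Errors with fewer than four moments}\label{sec5}

The proof of Proposition 6.3 in \cite{DW20} uses the rate $(nb_n)^{-1/2}$ for a local average of variables in $L^{q/2}$. This requires $q/2\ge2$, as sample variances of heavy-tailed data converge more slowly [see \cite{DR86}]. The next result shows that the statements themselves are affected. Put $q_0=\sqrt{21}-1\approx3.58$.

\begin{proposition}\label{counter}
In each of the following cases there are a stationary model and tuning parameters which satisfy (M1), (L1)--(L3), (A1), (K), (E1), \eqref{DWcond} and $l_n/\log n\to\infty$, and for which the given assertion is false:
\begin{itemize}
\item[(i)] $\rho(\hat\Sigma_{n,n}-\Sigma_{n,n})=\OP(r_n)$, for any given $q\in[2,4)$;
\item[(ii)] $|\hat\ba-\ba|=\OP(r_n)$, for any given $q\in[2,q_0)$.
\end{itemize}
\end{proposition}

The value $q_0$ is explained by a refinement of Theorem \ref{thmpred}.

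\begin{proposition}\label{local}
Under the assumptions of Theorem \ref{thmpred}, the bounds in part (a) hold with $R_n$ replaced by the rate $R_n'$ obtained by deleting the factor $b_n^{-2/q}$ from \eqref{Rn}. If $q\ge q_0$, then $R_n'=O(r_n)$.
\end{proposition}

Hence the original assertion in Remark \ref{compare}(a) is true for $q\ge4$ and false for $q<q_0$. For $q_0\le q<4$ it is true if also $l_nn^{2/q}/(nb_n)\to0$, which ensures $R_n\to0$ and follows from (P1). We have not decided whether this extra condition can be removed in that range.

\section{Appendix: Proofs}\label{sec6}

Throughout, $n$ is sufficiently large, and we write $\tau,b,l,\Sigma,\hat\Sigma$ for $\tau_n,b_n,l_n,\Sigma_{n,m},\hat\Sigma_{n,m}$. Constants $C$ do not depend on $n$, $m$, $t$ or on any index or lag. Sequences indexed by $1,\ldots,m$ are extended by zero, and the argument $t$ of a local linear fit ranges over $[0,m/n]$.

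\subsection{Some auxiliary results}

The material in this subsection is standard, and we prove it for completeness.

\paragraph{Dependence.} For $\nu\ge1$ and a sequence $Y=(Y_i)$ of functions in $L^\nu$ of all the innovations, past and future, put
\[
\Theta_\nu(Y)=\sum_{s\in\Z}\sup_i\|Y_i-Y_i^{(i-s)}\|_\nu .
\]
This seminorm vanishes on deterministic sequences and is invariant under shifts of the index $i$. By (L3), $\Theta_q(\epsilon)\le C$. Let $\pp_j=\E(\cdot\,|\FF_j)-\E(\cdot\,|\FF_{j-1})$. Martingale convergence and the identity $\pp_jY_i=\E(Y_i-Y_i^{(j)}|\FF_j)$ give
\begin{equation}\label{proj}
Y_i-\E Y_i=\sum_{s\in\Z}\pp_{i-s}Y_i,\qquad \|\pp_jY_i\|_\nu\le\|Y_i-Y_i^{(j)}\|_\nu .
\end{equation}

\paragraph{Covariances.} Suppressing the argument $\FF_0$, we have
\[
\dot G(t)=G(1)-G(0)-\int_0^1\big(\dot G(s)-\dot G(t)\big)\,ds .
\]
So $\|\dot G(t)\|_2\le C$ by (L1) and (L2), and therefore
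\begin{equation}\label{lip}
\|G(t,\FF_i)-G(s,\FF_i)\|_2\le C|t-s| .
\end{equation}
If $|i-j|=k$ and $t$ lies between $i/n$ and $j/n$, then
\begin{equation}\label{cov}
|\sigma_{i,j}-\gamma_k(t)|\le Ck/n,\qquad |\sigma_{i,j}|+|\gamma_k(t)|\le C\chi^k .
\end{equation}
The first bound follows from \eqref{lip} and the Cauchy--Schwarz inequality. For the second, \eqref{proj} and orthogonality give $|\sigma_{i,j}|\le\sum_{r\le i\wedge j}\|\pp_r\epsilon_i\|_2\|\pp_r\epsilon_j\|_2\le C\sum_{s\ge0}\chi^{2s+k}$, and likewise for $\gamma_k(t)$.

\paragraph{Matrices.} Writing a matrix $A$ as the sum of its diagonals shows that
\begin{equation}\label{diag}
\rho(A)\le2\sum_{k\ge0}\max_{|i-j|=k}|A_{i,j}| .
\end{equation}

\paragraph{Local linear weights.} Let $h\in\{\tau,b\}$, $x_i=(i/n-t)/h$ and $z(x)=(1,x)^\top$. Then $L_hY(t)=\sum_{i=1}^mw_i^h(t)Y_i$, where
\[
w_i^h(t)=\frac{K(x_i)}{nh}\,(1,0)S^{-1}z(x_i),\qquad S=\frac1{nh}\sum_{i=1}^mK(x_i)z(x_i)z(x_i)^\top .
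\]
Since $m\ge cn$, the $x_i$ fill at least one of the intervals $[-1,0]$ and $[0,1]$ with mesh $1/(nh)\to0$. The integral of $Kzz^\top$ over either interval is positive definite, so $\rho(S^{-1})\le C$. As $K(x)$ and $xK(x)$ have bounded variation, we get
\begin{equation}\label{weights}
w_i^h(t)=0\ \text{ if }|i-nt|>nh,\qquad \max_i|w_i^h(t)|\le\sum_{i\in\Z}|w_{i+1}^h(t)-w_i^h(t)|\le\frac{C}{nh}.
\end{equation}
In particular $\sum_i|w_i^h(t)|\le C$. The fit reproduces affine functions. Hence, if $f'$ is Lipschitz continuous with constant $D$, Taylor's formula gives
\begin{equation}\label{taylor}
\Big|\sum_iw_i^h(t)f(i/n)-f(t)\Big|\le CDh^2 .
\end{equation}

\begin{proposition}\label{max}
Let $\nu\ge1$, $h\in\{\tau,b\}$ and $Z_i=Y_i-\E Y_i$. Then
\[
\sup_t\|L_hZ(t)\|_\nu+h^{1/\nu}\Big\|\sup_t|L_hZ(t)|\Big\|_\nu\le C\,(nh)^{1/(\nu\wedge2)-1}\,\Theta_\nu(Y).
\]
\end{proposition}

\begin{proof}
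Martingale differences $\xi_1,\ldots,\xi_J$ satisfy
\begin{equation}\label{burk}
\Big\|\max_{r\le J}\Big|\sum_{i\le r}\xi_i\Big|\Big\|_\nu\le C_\nu J^{1/(\nu\wedge2)}\max_i\|\xi_i\|_\nu .
\end{equation}
For $\nu=1$ this is the triangle inequality. For $\nu>1$ the inequalities of Doob and Burkholder [see \cite{Bu73}] bound the left side by $C_\nu\|(\sum\xi_i^2)^{1/2}\|_\nu$. Then use Minkowski's inequality if $\nu\ge2$, and $(\sum\xi_i^2)^{\nu/2}\le\sum|\xi_i|^\nu$ if $\nu<2$.

For each integer $0\le j\le1/h$, let $U_j$ be the largest modulus of the partial sums of the $Z_i$ along the block $(j-1)nh\le i\le(j+2)nh$. For fixed $s$, the variables $\pp_{i-s}Y_i$ are martingale differences in $i$. Applying \eqref{burk} to them and summing over $s$, we obtain from \eqref{proj}
\[
\|U_j\|_\nu\le C(nh)^{1/(\nu\wedge2)}\Theta_\nu(Y).
\]
If $jh\le t\le(j+1)h$, summation by parts and \eqref{weights} give $|L_hZ(t)|\le CU_j/(nh)$. This bounds the first term, and the second follows from $\E\max_jU_j^\nu\le\sum_j\E U_j^\nu$.
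\end{proof}

\subsection{Proof of Theorem \ref{thmcov}}\label{seccov}

For $i\le m$ and $j\le(m+1)\wedge n$ put $H_{i,j}=\hat\sigma_{i,j}-\sigma_{i,j}$, and let
\[
\Delta=\sum_{k\ge0}\Big(1+\frac kl\Big)\max_{|i-j|=k}|H_{i,j}| .
\]
By \eqref{diag}, $\rho(\hat\Sigma-\Sigma)\le2\Delta$. It is thus enough to prove
\begin{equation}\label{Delta}
\|\Delta\|_{q/2}\le CR_n .
\end{equation}

\paragraph{The residuals.} Proposition \ref{max} with $Y=\epsilon$ and $\nu=q$, together with \eqref{taylor}, gives
\begin{equation}\label{trend}
\max_i\|\hat\epsilon_i-\epsilon_i\|_q\le\sup_t\|\hat\mu(t)-\mu(t)\|_q\le Cd_n .
\end{equation}
In particular $\|\hat\epsilon_i\|_q\le C$. For $1\le i\le m$ we have
\[
\hat\epsilon_i-\E\hat\epsilon_i=\epsilon_i-\sum_{|r|\le n\tau}w^\tau_{i+r}(i/n)\,\epsilon_{i+r}.
\]
The sum consists of at most $2n\tau+1$ shifts of $\epsilon$, each multiplied by deterministic factors of modulus at most $C/(n\tau)$. Hence
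\begin{equation}\label{key}
\Theta_q(\hat\epsilon)\le C\,\Theta_q(\epsilon)\le C .
\end{equation}

\paragraph{The random part.} Let $0\le u\le k\le l$ and $Y=Y^{k,u}$. By \eqref{key}, H\"older's inequality and the identity $xy-x'y'=(x-x')y+x'(y-y')$,
\[
\Theta_{q/2}(Y)\le2\max_i\|\hat\epsilon_i\|_q\,\Theta_q(\hat\epsilon)\le C .
\]
So Proposition \ref{max} with $\nu=q/2$ yields
\begin{equation}\label{random}
\sup_t\|\hat\gamma_k(t)-\E\hat\gamma_k(t)\|_{q/2}\le Cv_n,\qquad
\Big\|\sup_t|\hat\gamma_k(t)-\E\hat\gamma_k(t)|\Big\|_{q/2}\le Cb^{-2/q}v_n .
\end{equation}

\paragraph{The bias.} If $1\le i-u$ and $i-u+k\le m$, then $|\E Y_i-\gamma_k(i/n)|\le C(d_n+k/n)$ by \eqref{trend} and \eqref{cov}. There are at most $k$ other indices $i\in\{1,\ldots,m\}$, and for these $Y_i=0$ and $|\gamma_k(i/n)|\le C\chi^k$. Therefore \eqref{weights} and \eqref{taylor} give
\begin{equation}\label{bias}
\sup_t|\E\hat\gamma_k(t)-\gamma_k(t)|\le C\Big(d_n+\frac kn+\frac{k\chi^k}{nb}+D_kb^2\Big),
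\end{equation}
where $k\chi^k/(nb)\le Cv_n$.

The argument of $\hat\gamma_{|i-j|}$ in \eqref{sigmahat} lies in $[0,m/n]$ and between $i/n$ and $j/n$. By \eqref{cov}, \eqref{random} and \eqref{bias},
\[
\Big\|\max_{|i-j|=k}|H_{i,j}|\Big\|_{q/2}\le C\Big(b^{-2/q}v_n+d_n+\frac ln+D_kb^2\Big)\qquad(0\le k\le l).
\]
For $k>l$ the maximum is at most $C\chi^k$, and $\sum_{k>l}(1+k/l)\chi^k\le C\chi^l$. Summation over $k$ proves \eqref{Delta}. \qed

\subsection{Proof of Theorem \ref{thmpred}}

\paragraph{Part (a).} Note that $l\to\infty$, because $\chi^l\le R_n$. Let $\Omega$ be the diagonal matrix with entries
\[
\omega_s=1+\frac{m+1-s}{l},\qquad s=1,\ldots,m .
\]
These weights satisfy
\begin{equation}\label{omega}
\omega_s\ge1,\qquad \Big|\frac{\omega_i}{\omega_j}-1\Big|\le\frac{|i-j|}{l},\qquad \sum_{s=1}^m\omega_s^{-2}\le\int_0^\infty\frac{dx}{(1+x/l)^2}=l .
\end{equation}
Conjugation by $\Omega$ multiplies the $(i,j)$ entry of a matrix by $\omega_i/\omega_j$. So \eqref{diag} and \eqref{cov} give
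\begin{equation}\label{conj}
\rho(\Omega\Sigma\Omega^{-1}-\Sigma)\le\frac Cl\sum_{k\ge0}k\chi^k\to0,\qquad
\rho\big(\Omega(\hat\Sigma-\Sigma)\Omega^{-1}\big)\le2\Delta .
\end{equation}
Bounding the Euclidean norm by the sum of the moduli, we also get $|\Omega\bs\gamma|\le C$ and $|\Omega(\hat{\bs\gamma}-\bs\gamma)|\le\Delta$. By (E1) and the first bound in \eqref{conj}, for all $x\in\R^m$,
\begin{equation}\label{lower}
|\Omega\Sigma x|\ge|\Sigma\Omega x|-\rho(\Omega\Sigma\Omega^{-1}-\Sigma)\,|\Omega x|\ge\frac\eta2|\Omega x| .
\end{equation}
The choice $x=\ba$ shows that $|\Omega\ba|\le C$.

By \eqref{Delta}, the event $\Delta\le\eta/8$ has probability tending to one. On this event \eqref{lower} and the second bound in \eqref{conj} give $|\Omega\hat\Sigma x|\ge\frac\eta4|\Omega x|$ for all $x$. Hence $\hat\Sigma$ is invertible, and the choice $x=\hat\ba-\ba$ yields
\begin{equation}\label{main}
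|\Omega(\hat\ba-\ba)|\le\frac4\eta\big|\Omega(\hat{\bs\gamma}-\bs\gamma)-\Omega(\hat\Sigma-\Sigma)\ba\big|\le C\Delta=\OP(R_n).
\end{equation}
Since $\omega_s\ge1$, this proves the first assertion.

If a random vector $V$ has $\max_s\|V_s\|_2\le\kappa$, then $\E|\Omega^{-1}V|^2\le l\kappa^2$ by \eqref{omega}. So for any random vector $x$, however it depends on $V$,
\begin{equation}\label{dual}
|x^\top V|\le|\Omega x|\,|\Omega^{-1}V|=|\Omega x|\cdot\OP(l^{1/2}\kappa).
\end{equation}
We apply this to the three inner products in
\begin{align*}
\hat a_0-a_0&=\big(\hat\mu(\tfrac mn)-\mu(\tfrac{m+1}{n})\big)-(\hat\ba-\ba)^\top\hat{\bs\mu}-\ba^\top(\hat{\bs\mu}-\bs\mu),\\
\hat X^{\rm Pred}_{m+1}-X^{\rm Pred}_{m+1}&=(\hat a_0-a_0)+(\hat\ba-\ba)^\top\mathbf X .
\end{align*}
By \eqref{trend} we can take $\kappa=C$ for $\hat{\bs\mu}$ and $\mathbf X$, and $\kappa=Cd_n$ for $\hat{\bs\mu}-\bs\mu$. Moreover, $\hat\mu(\frac mn)-\mu(\frac{m+1}{n})=\OP(d_n+1/n)$. Since $d_n+1/n\le R_n$, both lines are $\OP(l^{1/2}R_n)$.

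\paragraph{Part (b).} Put $t=(m+1)/n$, and let $\mathcal H$ be the span of $1,X_1,\ldots,X_m$ in $L^2$. By \eqref{AR} and \eqref{lip},
\[
X_{m+1}=\Big(\mu(t)+\sum_{s=1}^p\phi_s(t)\epsilon_{m+1-s}\Big)+\sigma(t)\varepsilon_{m+1}+\zeta,\qquad\|\zeta\|_2\le C/n .
\]
The term in parentheses belongs to $\mathcal H$, and $\varepsilon_{m+1}$ is orthogonal to $\mathcal H$. Projecting onto $\mathcal H^\perp$, we obtain
\[
\big\|X_{m+1}-X^{\rm Pred}_{m+1}-\sigma(t)\varepsilon_{m+1}\big\|_2\le C/n .
\]
The variable $X_{m+1}-X^{\rm Pred}_{m+1}=\epsilon_{m+1}-\sum_{s=1}^ma_s\epsilon_s$ has variance at least $\lambda_{\min}(\Sigma_{n,n})\ge\eta/2$. Hence $|\sigma(t)|$ stays bounded away from zero. Part (a) now gives
\[
\frac{X_{m+1}-\hat X^{\rm Pred}_{m+1}}{\sigma(t)}=\varepsilon_{m+1}+\OP(l^{1/2}R_n),
\]
and $\varepsilon_{m+1}$ has the law of $\varepsilon_1$. \qed

\subsection{Proof of Proposition \ref{counter}}

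Fix $\alpha\in(q,4)$, to be chosen close to $q$. Let the innovations be symmetric with $\PP(|\varepsilon_i|>x)=x^{-\alpha}$ for $x\ge1$, and take
\[
\mu=0,\qquad\epsilon_i=\varepsilon_i+\sgn\varepsilon_{i-1},\qquad\tau=n^{-1/5},\qquad b=n^{-\beta},\qquad l=\lceil\log^2n\rceil ,
\]
where $0<\beta\le1/5$. Then $\gamma_0=\E\varepsilon_0^2+1$, $\gamma_1=\E|\varepsilon_0|$, $\gamma_k=0$ for $k\ge2$, and $D_k=0$. Condition (E1) holds because $\gamma_0-2\gamma_1=\E(|\varepsilon_0|-1)^2>0$, and the other conditions are immediate. Put
\[
N=nb,\qquad T(t)=\sum_iw_i^b(t)(\varepsilon_i^2-\E\varepsilon_i^2).
\]
We claim that, uniformly in $t$ and $0\le k\le l$,
\begin{equation}\label{rem}
\|\hat\gamma_k(t)-\gamma_k-\mathbf 1(k=0)T(t)\|_{q/2}\le Cn^{-2/5}.
\end{equation}
Indeed, by \eqref{trend}, replacing the residuals by the errors changes $\hat\gamma_k(t)$ by $O(n^{-2/5})$ in $L^{q/2}$. The variables $\epsilon_i^2-\varepsilon_i^2$ and $\epsilon_i\epsilon_{i+k}$, $k\ge1$, are bounded in $L^2$ and involve at most four innovations each. Their local linear fits therefore have standard deviation $O(N^{-1/2})$ by Proposition \ref{max}, and the extension by zero causes a bias $O(1/N)$. As $N\ge n^{4/5}$, the claim follows.

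Next we show that, for some $c_0>0$,
\begin{equation}\label{tail}
\PP\big(|T(t)|>y^{2/\alpha}/N\big)\ge c_0N/y\qquad(y\ge N).
\end{equation}
At most $3N$ weights are nonzero, each is at most $C/N$, and their sum is one. So at least $N/(2C)$ of them are not smaller than $1/(6N)$. Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$, and put $\xi_i=w_i^b(t)(\varepsilon_i^2-\varepsilon_i'^2)$ and $x=y^{2/\alpha}/N$. For each of these large weights, $\PP(|\xi_i|>2x)$ is at least a constant multiple of $1/y$. L\'evy's inequality for independent symmetric variables [see Proposition 2.3 in \cite{LT91}] gives
\[
\PP\big(\max_i|\xi_i|>2x\big)\le2\,\PP\Big(\Big|\sum_i\xi_i\Big|>2x\Big)\le4\,\PP(|T(t)|>x),
\]
and \eqref{tail} follows by independence.

(i) Take $m=n$ and $\beta=1/5$, so that $r_n\asymp l\,n^{2/(5q)-2/5}$. Choose $J\asymp1/b$ design points $t_j$ which are more than $2b$ apart. The $T(t_j)$ are independent. By \eqref{tail} with $y=n$, the probability that $\max_j|T(t_j)|>n^{2/\alpha-4/5}$ is bounded away from zero. The numbers $\hat\gamma_0(t_j)-\gamma_0$ are diagonal entries of $\hat\Sigma-\Sigma$, and by \eqref{rem}
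\[
\max_j|\hat\gamma_0(t_j)-\gamma_0-T(t_j)|=\OP(J^{2/q}n^{-2/5})=\OP(r_n).
\]
Since $q<4$, we have $2/\alpha-4/5>2/(5q)-2/5$ for $\alpha$ close to $q$. Hence $\rho(\hat\Sigma-\Sigma)$ is not $\OP(r_n)$.

(ii) Take $m=n-1$ and $\beta=q/(5q+20)$, so that $r_n\asymp l\,n^{-2/5}$. Suppose that $\hat\ba$ exists with probability tending to one and that $|\hat\ba-\ba|=\OP(r_n)$. The last row of $\hat\Sigma\hat\ba=\hat{\bs\gamma}$ reads
\[
H_{m,m}\hat a_m=H_{m,m+1}-\sum_{j<m}H_{m,j}\hat a_j-\big(\Sigma(\hat\ba-\ba)\big)_m .
\]
The right side is $\OP(r_n)$ by \eqref{rem}, because $|\hat\ba|=\OP(1)$ and $H_{m,j}=0$ for $j<m-l$. Also $a_m=\gamma_1(\Sigma^{-1})_{m,m}\ge\gamma_1/\gamma_0$. It follows that $H_{m,m}=\OP(r_n)$, and hence $T(m/n)=\OP(r_n)$. By \eqref{tail} with $y=N$, this forces $(1-\beta)(1-2/\alpha)\ge2/5$. But $(1-\beta)(1-2/q)<2/5$ is equivalent to $q^2+2q<20$, that is, to $q<q_0$. For $\alpha$ close to $q$ we have a contradiction. \qed

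\subsection{Proof of Proposition \ref{local}}

Since $\sum_k(e^{\lambda k}-1)\chi^k\to0$ as $\lambda\downarrow0$, inequality \eqref{lower} and the bound $|\Omega\bs\gamma|\le C$ also hold for the weights $e^{\lambda(m+1-s)}$ with a small fixed $\lambda>0$. Hence $|a_s|\le Ce^{-\lambda(m+1-s)}$ for $1\le s\le m$. Return to the weights in \eqref{omega}, and put $\omega_{m+1}=1$ and $a_{m+1}=-1$. Then $\sum_{j=1}^{m+1}\omega_j|a_j|\le C$. By \eqref{cov}, \eqref{bias} and the \emph{first} bound in \eqref{random},
\[
\E\big|\Omega(\hat{\bs\gamma}-\bs\gamma)-\Omega(\hat\Sigma-\Sigma)\ba\big|
\le\sum_{j=1}^{m+1}\omega_j|a_j|\sum_{i=1}^m\Big(1+\frac{|i-j|}{l}\Big)\E|H_{i,j}|\le CR_n' .
\]
Thus \eqref{main} improves to $|\Omega(\hat\ba-\ba)|=\OP(R_n')$, and the rest of the proof of Theorem \ref{thmpred}(a) is unchanged.

For $q\ge4$ it is clear that $R_n'\le r_n$. Let $q_0\le q<4$. Since $d_n\ge n^{-2/5}$ for every $\tau$,
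\[
\frac{r_n}{l}\ge\big(b^{-2/q}(nb)^{-1/2}\big)^{\frac{q}{q+5}}\big(n^{-2/5}\big)^{\frac5{q+5}}=(nb)^{-\frac{q+4}{2(q+5)}}\ge(nb)^{2/q-1}=v_n ,
\]
where the last inequality is equivalent to $q^2+2q\ge20$. Hence $R_n'\le2r_n$. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Baxter(1963)]{B63}
Baxter, G. (1963). A norm inequality for a ``finite-section'' Wiener--Hopf equation. \emph{Illinois J. Math.} 7, 97--103.

\bibitem[Burkholder(1973)]{Bu73}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem[Combes and Thomas(1973)]{CT73}
Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.

\bibitem[Cui et~al.(2020)]{CLZ20}
Cui, Y., Levine, M. and Zhou, Z. (2020). Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach. arXiv:2003.05006.

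\bibitem[Davis and Resnick(1986)]{DR86}
Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.} 14, 533--558.

\bibitem[Demko et~al.(1984)]{DMS84}
Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.

\bibitem[Dette and Wu(2020)]{DW20}
Dette, H. and Wu, W. (2020). Prediction in locally stationary time series. arXiv:2001.00419.

\bibitem[Dette et~al.(2019)]{DWZ19}
Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. \emph{Statist. Sinica} 29, 611--643.

\bibitem[Ding et~al.(2026)]{DQW26}
Ding, X., Qian, C. and Wang, J. (2026). Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG. arXiv:2612.02763.

\bibitem[Ding and Zhou(2023)]{DZ23}
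Ding, X. and Zhou, Z. (2023). Auto-regressive approximations to non-stationary time series, with inference and applications. \emph{Ann. Statist.} 51; arXiv:2112.00693.

\bibitem[Jaffard(1990)]{J90}
Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 461--476.

\bibitem[Kley et~al.(2019)]{KPF19}
Kley, T., Preu\ss, P. and Fryzlewicz, P. (2019). Predictive, finite-sample model choice for time series under stationarity and non-stationarity. \emph{Electron. J. Stat.} 13, 3710--3774.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[Matsuoka and Torrent(2026)]{MT26}
Matsuoka, D. H. and Torrent, H. da S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

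\bibitem[McMurry and Politis(2015)]{MP15}
McMurry, T. L. and Politis, D. N. (2015). High-dimensional autocovariance matrices and optimal linear prediction. \emph{Electron. J. Stat.} 9, 753--788.

\bibitem[Roueff and S\'anchez-P\'erez(2018)]{RS18}
Roueff, F. and S\'anchez-P\'erez, A. (2018). Prediction of weakly locally stationary processes by auto-regression. \emph{ALEA} 15, 1215--1239.

\bibitem[Wu(2005)]{Wu05}
Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\bibitem[Wu(2007)]{Wu07}
Wu, W. B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.} 35, 2294--2320.

\bibitem[Wu and Pourahmadi(2009)]{WP09}
Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. \emph{Statist. Sinica} 19, 1755--1768.

\bibitem[Zhou and Wu(2009)]{ZW09}
Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist.} 37, 2696--2729.

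\end{thebibliography}
\end{document}
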